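# Near-Optimal Periodic and Feedback Policies for Persistent Monitoring of Poisson Events in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single robot monitors $n$ stations in the Euclidean plane. Transient events arrive as independent Poisson processes with arbitrary known rates $\lambda_i$, and are seen only when the robot is present. The objective is to minimize the largest, over the stations, long-run mean time since the last observed event. We give approximation schemes that place no restriction on the routes of the competing policies. For every fixed $\epsilon>0$, a randomized algorithm using $n(\log n)^{O(1)}$ arithmetic operations computes *(i)* a periodic policy within a factor $1+\epsilon$ of the best open-loop policy, and *(ii)* a feedback policy within a factor $1+\epsilon$ of the best history-dependent policy. Neither optimal value has a fully polynomial approximation scheme unless P = NP. We also show that feedback improves the objective by a factor of at most $(e+1)/(e-1)+20\sqrt\gamma$, in which $\gamma$ is the largest share of one station in $\sum_i1/\lambda_i$. The constant $(e+1)/(e-1)$ cannot be lowered.

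## I. Introduction

A park ranger keeps the log of a geyser basin. The geysers lie far apart, erupt without warning, and leave no trace, so an eruption enters the log only if the ranger is standing nearby. Visitors drop in at arbitrary times to ask about a geyser of their choice, and the ranger wants its latest entry to be recent. One loop through the basin, with a fixed pause at every geyser, is the obvious routine. But the ranger could also pass some geysers twice, leave as soon as an eruption is seen, or give up on a sluggish geyser and return to it later. Which of these countless routines is best?

Yu, Karaman, and Rus [1] introduced the underlying model, in which a robot travels among stations and waits for Poisson events. They optimized over *cyclic* policies, which visit each station once per period for a fixed time, and showed by example that repeated visits can do better. They closed by asking how to find the best periodic policy, whether periodic policies are the best ones without feedback, and what feedback can achieve. We answer these questions, to arbitrary accuracy, when delay is averaged over time.

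Two difficulties appear once cyclic policies are left behind. The route no longer matters only through its length, so it cannot be chosen by a traveling salesman computation. With feedback, moreover, the problem is an average-cost stochastic control problem whose state has a continuous coordinate for every station.

**Related Work:** The closest work is that of Mellor, Glazebrook, Lin, and Shone [2]. Their patroller minimizes the worst expected time to detect an intruder, which is our open-loop objective. They solve the case of zero travel times. For positive travel times they optimize simple cycles and sweeps, and show that neither need be optimal. Unknown event rates are studied in [3]. With instantaneous, certain observations and worst-case latency, there are logarithmic approximations for weighted stations [4] and Euclidean approximation schemes for a fixed number of robots [5].

Our delay measure is the *age of information* [6]. Without travel times, open-loop policies come within a factor of two of the optimal mean age [7]. For a mobile agent on a graph with certain observations, [8] proves NP-hardness and gives approximations whose factor is two in a symmetric setting and depends on a mixing time in general. We know of no earlier approximation scheme for the present model that competes with all open-loop policies or with all feedback policies.

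Several of our tools are borrowed. The geometric step uses Arora's dissection [9], which was applied to several paths at once for minimum-latency tours in [10], [11]. Decision trees of bounded size appear in approximation schemes for finite-horizon stochastic problems [12], [13]. Running an adaptive policy on simulated outcomes is standard in stochastic probing [14], and we balance the stations by multiplicative weights [15].

**Contributions:** First, we show that on a suitable finite horizon, every feedback policy is nearly matched by a random decision tree whose size depends only on $\epsilon$ (Theorem 3). The tree branches only on events at a bounded number of slow stations. At every other station on its route, the robot waits for one event and leaves. Second, we obtain near-linear-time approximation schemes for both the open-loop and the feedback problem (Theorem 7, the main result). In particular, periodic policies approach the open-loop optimum with $O_\epsilon(\log n)$ visits to each station per period. The dependence on $\epsilon$ is large, and it cannot be made polynomial unless P = NP (Theorem 8). Third, we determine the worst-case value of feedback in the limit where no station dominates the waiting time (Theorem 9).

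Section II states the problems. Section III reduces them to bounded decision trees, and Section IV gives the algorithm. Section V compares the two optima, and Section VI concludes. Table I collects the notation.

**Table I.** Frequently used symbols.

| Symbol | Meaning |
|---|---|
| $h_i$, $H$ | $1/\lambda_i$ and $\sum_i h_i$ |
| $L_{\rm mst}$ | Length of a minimum spanning tree of the stations |
| $A_i(t)$ | Age of station $i$ at time $t$ |
| $\Delta_i(\pi)$, $J(\pi)$ | Long-run mean age, and its maximum over $i$ |
| $c_i(\pi)$ | Mean age on the finite horizon $[0,T]$ |
| $\hat c_i(P)$ | Nominal cost of a plan $P$ |

## II. Problem Statement

There are $n\ge2$ stations at distinct points of $\mathbb R^2$. Events arrive at station $i$ as a Poisson process of known rate $\lambda_i>0$, independently across stations. A robot moves at speed at most one. It observes an event exactly when it is at the station as the event occurs.

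A *policy* selects a starting point and a trajectory. After each observed event it may select a new continuation. All choices are measurable functions of the history and a private random seed. The *feedback class* consists of all policies. The *open-loop class* consists of those that ignore the history. A *periodic* policy is a deterministic periodic trajectory. Nothing is learned between stations, so the policies we construct can be made to travel straight from station to station and spend the saved time waiting, as in [1], [2].

The *age* $A_i(t)$ is the time since the last observed event at station $i$, or $t$ if there has been none. Define

$$
\Delta_i(\pi)=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[A_i(s)]\,ds,\qquad J(\pi)=\max_i\Delta_i(\pi).
$$

Let $J^*_{\rm ol}$ and $J^*_{\rm fb}$ be the infima of $J$ over the two classes.

**Problem 1.** Given $\epsilon>0$, find a periodic policy with $J\le(1+\epsilon)J^*_{\rm ol}$.

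**Problem 2.** Given $\epsilon>0$, find a feedback policy with $J\le(1+\epsilon)J^*_{\rm fb}$.

**Remark.** Our objective differs from that of [1], where every delay that spans a departure counts equally and the stations must have equal expected event counts. We impose no constraint on counts, and we weight each delay by its length. Some weighting is needed once routes are unrestricted. Given two distant pairs of stations, a robot could shuttle within one pair for a very long time and then within the other. Its unweighted mean delay would hardly depend on the distance between the pairs, although every station would be abandoned half of the time.

For a periodic policy, the age and the time until the next observation have the same average, since a gap of length $G$ contributes $G^2/2$ to the integral of each. Problem 1 is therefore also the problem of [2] with planar Euclidean travel times.

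## III. Structure of Near-Optimal Policies

We repeatedly use the following standard fact. Let $w_i(t)$ be the time spent at station $i$ up to time $t$, and let $\nu_i(t)$ be the number of events observed there. Then the processes $h_i\nu_i-w_i$ are orthogonal martingales with predictable variations $h_iw_i$.

### A. Reduction to a Finite Horizon

We first identify the time scale of the problem.

**Lemma 1.** *Every policy satisfies $J\ge H/2$ and $J\ge(L_{\rm mst}+H)/8$.*

*Proof.* Let $a>J$ and let $t$ be large. Since $\int_0^tA_i\ge t^2/(2(\nu_i(t)+1))$, Jensen's inequality gives $\lambda_i\mathbb Ew_i(t)+1\ge t/(2a)$. Multiplying by $h_i$ and summing gives $t+H\ge tH/(2a)$. Hence $a\ge H/2$.

Next choose $s$ uniformly in $[4a,t]$, so that $\mathbb EA_i(s)\le a$ for all $i$. By Markov's inequality, each station has an observation in the window $(s-4a,s]$ with probability at least $3/4$. The expected time spent at stations in this window is therefore at least $3H/4$.

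List the stations visited in the window in order of first visit. Let $k(r)$ be the number of components of the graph that joins stations at distance at most $r$. When $k(r)\ge2$, the expected number of consecutive pairs in the list at distance greater than $r$ is at least

$$
\tfrac34k(r)-1\ge\tfrac12(k(r)-1).
$$

Kruskal's algorithm gives $\int_0^\infty(k(r)-1)\,dr=L_{\rm mst}$. So the expected travel time is at least $L_{\rm mst}/2$, and $4a\ge L_{\rm mst}/2+3H/4$. ∎

We now scale time and distance so that $L_{\rm mst}+H=1$. Both optima are then at least $1/8$, and the stations lie in the interior of a unit square. We may assume that all trajectories stay in this square, because projecting onto it neither increases speed nor changes the observations.

Let $1/\epsilon$ be a positive integer. Fix an integer $T$, polynomial in $1/\epsilon$, such that

$$
T\ge8R^2/\epsilon^2,\qquad\text{in which } R=3+\ln T.
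$$

Write $c_i(\pi)=\frac1T\mathbb E\int_0^TA_i(t)\,dt$, which lies in $[0,T/2]$.

A *refresh* is a maneuver of duration $R$. The robot visits all stations along a doubled spanning tree, waits $h_i\ln T$ at station $i$, moves to a prescribed point, and idles for the remaining time. This is possible because $2\sqrt2+2L_{\rm mst}+H\ln T\le R$.

**Lemma 2.** *(a) For every policy $\pi$ there is a policy $\pi'$ of the same class with $c_i(\pi')\le\Delta_i(\pi)+\epsilon$ for all $i$.*

*(b) Run policies $\pi_1,\dots,\pi_m$ in cyclic order forever. Start each afresh, run it for time $T$, and precede it by a refresh. The resulting policy satisfies*

$$
\Delta_i\le(1+\epsilon)\frac1m\sum_{k=1}^mc_i(\pi_k)+\epsilon\qquad\text{for all }i.
$$

*Proof.* (a) Take $q$ so large that the mean age of each station on $[0,qT]$ is at most $\Delta_i(\pi)+\epsilon$. Choose $j$ uniformly from $\{0,\dots,q-1\}$, simulate $\pi$ privately up to time $jT$, and continue it on the real events. Starting the ages from zero can only decrease them.

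(b) Fix a station and one run, and let $c$ be its value of $c_i$. Let $Y$ be the true age at the start of the run. Each refresh succeeds at the station with probability $1-1/T$, independently of the other refreshes and of the coming run. Hence, even conditionally on that run,

$$
\mathbb EY\le R+(T+R)\sum_{j\ge1}T^{-j}\le2R.
$$

Let $A$ be the age within the run, started from zero. Let $X$ be the time of its first observation, or $T$ if there is none. Both $X^2/2$ and $A(T)^2/2$ are at most $\int_0^TA$. Thus $\mathbb EX$ and $\mathbb EA(T)$ are at most $\sqrt{2Tc}$.

The true age integrates to at most $\int_0^TA+XY$ over the run, and to at most $R(A(T)+Y+R)$ over the next refresh. The expected total, divided by $T$, is at most

$$
c+3R\sqrt{2c/T}+3R^2/T\le(1+\epsilon)c+\Big(\frac{9}{2\epsilon}+3\Big)\frac{R^2}{T}\le(1+\epsilon)c+\epsilon.
$$

Averaging over the runs proves the claim. ∎

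### B. Reduction to Decision Trees of Bounded Size

Set

$$
\eta=\frac{\epsilon^2}{T},\qquad\delta=\frac{\epsilon\eta}{T},\qquad N=\frac T\delta,\qquad g=\frac{\epsilon\eta^2}{TN}.\tag{1}
$$

These depend only on $\epsilon$, and $N$ and $1/g$ are integers. Call station $i$ *slow* if $h_i>\eta$ and *fast* otherwise. There are fewer than $1/\eta$ slow stations.

A *leg* consists of a path, some stops along it (at most one per station), and a *budget*. A stop is either *timed*, with a fixed duration, or *open-ended*, lasting until the first event. The *load* of the leg is the sum of its path length, its timed durations, and $h_i$ for each open-ended stop at a station $i$. The load may not exceed the budget. The robot follows the path at unit speed, makes the stops, and then idles for the budget minus the load.

A *plan* executes $N$ legs, each starting where the previous one ended, and then idles. There is one kind of plan for each class.

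- In an *open-loop plan*, the legs are fixed and all stops are timed.
- In a *feedback plan*, stops at slow stations are timed and stops at fast stations are open-ended. Let $Z_k$ be the set of slow stations whose stop in the $k$th leg saw an event. The $k$th leg is a function of $Z_1,\dots,Z_{k-1}$.

Thus a feedback plan is a tree of legs, and their number $K$ is bounded in terms of $\epsilon$ alone.

To evaluate plans, let $\mathcal I$ be a family of closed intervals and define

$$
C(\mathcal I)=\frac1T\operatorname{area}\{(s,t):0\le s\le t\le T,\ [s,t]\text{ contains no member of }\mathcal I\}.
$$

If $\mathcal I$ consists of the observation times at station $i$, viewed as one-point intervals, then $C(\mathcal I)=\frac1T\int_0^TA_i$.

In a run of a plan $P$, let $t_k$ be the sum of the first $k$ budgets. The *nominal interval* of the $k$th leg is $[t_{k-1},t_k]$. The *nominal cost* $\hat c_i(P)$ is the expectation of $C$ for the nominal intervals of those legs whose stop at $i$ saw an event.

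Finally, a plan is *rounded* if it satisfies the following conditions.

- The end points of its legs lie on the grid of spacing $g$ in the square.
- Its budgets are multiples of $g$ and are at most $T+2$.
- For a feedback plan, each timed duration is a multiple of $g$. For an open-loop plan, $\lambda_i$ times each duration at station $i$ is a multiple of $g$ and is at most $1/g$.

**Theorem 3 (Reduction to Plans).** *Fix either class.*

*(a) Every plan $P$ satisfies $c_i(P)\le\hat c_i(P)+4\epsilon$ for all $i$.*

*(b) For every policy $\pi$ of the class and every probability vector $y$, there is a rounded plan $P$, with every load at least $g$ below its budget, such that*

$$
\sum_iy_i\hat c_i(P)\le\sum_iy_ic_i(\pi)+11\epsilon.
$$

The proof needs two lemmas. The first says that small errors in timing are cheap, however many observations there are.

**Lemma 4.** *Suppose that every member of $\mathcal I$ lying in $[0,T-\xi]$ has a member of $\mathcal I'$ inside its closed $\xi$-neighborhood. Then $C(\mathcal I')\le C(\mathcal I)+2\xi$.*

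*Proof.* Suppose that $[s,t]\subseteq[0,T]$ has length at least $2\xi$ and contains no member of $\mathcal I'$. Then $[s+\xi,t-\xi]$ contains no member of $\mathcal I$. The map $(s,t)\mapsto(s+\xi,t-\xi)$ preserves area, and the pairs with $t-s<2\xi$ have area at most $2\xi T$. ∎

The second lemma is the core of the reduction. A policy may react to every event at every station. We feed it simulated events at the fast stations and real outcomes at the slow ones.

**Lemma 5.** *For every policy $\pi$ of the class there is a random plan $P_\omega$, with budgets at most $T+1$, such that $\mathbb E_\omega\hat c_i(P_\omega)\le c_i(\pi)+10\epsilon$ for all $i$.*

*Proof.* For the open-loop class, fix the seed and cut the trajectory into $N$ pieces of duration $\delta$. Each piece becomes a leg with budget $\delta$, with its time at each station merged into one stop. The set of legs in which station $i$ is observed has the same law as under $\pi$. Lemma 4 with $\xi=\delta$ gives the claim.

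For the feedback class, we build the legs together with a *virtual run* of $\pi$. Put $s_0=0$ and $Z_0=\emptyset$. Suppose that the virtual run has been built up to time $s_{k-1}$. Step $k$ has three parts.

1. *Trial.* Draw fresh private Poisson events for the fast stations on $(s_{k-1},s_{k-1}+\delta]$. Continue $\pi$ over this interval with these events and with no slow events. Let $w_i$ be the time this trial spends at station $i$, and let $\nu_i$ be the number of events it sees there. Put $D_k=\sum_{i\text{ fast}}(h_i\nu_i-w_i)$.

2. *Leg.* The path goes from the end of the previous trial, if there is one, to the start of this trial, and then follows this trial. It has a timed stop of duration $w_i$ at each slow station with $w_i>0$, and an open-ended stop at each fast station with $\nu_i\ge1$. Its budget is
$$
b_k=\delta+\delta\mathbf 1[Z_{k-1}\ne\emptyset]+D_k.
$$
Executing the leg produces $Z_k$.

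3. *Update.* Draw private Poisson events for the slow stations on the same interval, conditioned so that the set of slow stations at which the trial trajectory would see an event is exactly $Z_k$. Let $s_k$ be the time of the first such event, or $s_{k-1}+\delta$ if $Z_k=\emptyset$. Extend the virtual run by the trial and the events up to and including $s_k$, and discard the rest.

*The legs are valid.* The connecting segment has length at most $\delta\mathbf 1[Z_{k-1}\ne\emptyset]$, and the trial has length at most $\delta-\sum_iw_i$. Adding the stops shows that the load is at most $b_k$. It is also at most $2\delta+H\le T+1$.

Let $\omega$ consist of the seed of $\pi$, the fast events of all trials (timed from the start of each trial), and independent uniform variables that drive the conditional draws. For fixed $\omega$, the $k$th leg depends only on $Z_1,\dots,Z_{k-1}$. This defines a feedback plan $P_\omega$.

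*The virtual run has the correct law.* Given the past and the trial, $Z_k$ contains each slow station $i$ independently with probability $1-e^{-\lambda_iw_i}$. This is exactly the law of the set on which we condition in the update. The slow events drawn there are therefore Poisson processes, independent of the past and of the fast events. Under all these events, $\pi$ follows the trial up to the stopping time $s_k$. By the strong Markov property, the virtual run is distributed as a true run of $\pi$. We complete it from $s_N$ to $T$ with fresh events.

*The two clocks stay close.* The sums $M_k=D_1+\dots+D_k$ form a martingale, and

$$
\mathbb ED_k^2=\sum_{i\text{ fast}}h_i\mathbb Ew_i\le\eta\delta.
$$

By Doob's inequality, $M^*=\max_k|M_k|$ satisfies $\mathbb EM^*\le2\sqrt{\eta T}=2\epsilon$. Let $F$ be the number of steps with $Z_k\ne\emptyset$. Each step is of this kind with probability at most $\delta/\eta$, so $\delta\,\mathbb EF\le\delta T/\eta=\epsilon$. For every $k$,

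$$
k\delta-\delta F\le s_k\le k\delta,\qquad k\delta-M^*\le t_k\le k\delta+\delta F+M^*.\tag{2}
$$

Put $\xi=\delta+2\delta F+M^*$, so that $\mathbb E\xi\le5\epsilon$. Any virtual observation at station $i$ up to time $T-\xi$ lies in some interval $(s_{k-1},s_k]$. The $k$th leg then sees an event at $i$: it has an open-ended stop there if $i$ is fast, and $i\in Z_k$ if $i$ is slow. By (2), the nominal interval of this leg lies within $\xi$ of the virtual observation. Lemma 4 now gives the required bound.

Finally, lower every budget above $T+1$ to $T+1$. The legs remain valid, and the nominal intervals contained in $[0,T]$ do not change. ∎

*Proof of Theorem 3.* (a) An open-loop plan executes each leg during its nominal interval, so $c_i\le\hat c_i$.

For a feedback plan, condition on $Z_1,\dots,Z_N$. By the memoryless property, the open-ended waits are independent exponential variables with means $h_j\le\eta$. The real clock differs from the nominal one by the partial sums of the deviations of these waits from their means. Over the legs with $t_k\le T$, the means sum to at most $T$, so the variances sum to at most $\eta T$. By Doob's inequality, the largest absolute partial sum $\xi$ has $\mathbb E\xi\le2\epsilon$. Each observation at a stop of such a leg occurs within $\xi$ of its nominal interval. Apply Lemma 4.

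(b) By Lemma 5 and averaging, some plan $P_\omega$ satisfies the inequality with $10\epsilon$. We round this plan.

Move the end points to the grid, which lengthens each path by at most $2g$. Raise each budget by an amount in $[3g,4g)$ to a multiple of $g$. This leaves the required slack. Nominal times move by at most $4Ng$, so by Lemma 4 each nominal cost rises by at most $8Ng$.

Next round the timed durations down to permitted values. In a feedback plan, each of the fewer than $1/\eta$ success probabilities of a leg changes by at most $g/\eta$. In an open-loop plan, each success probability changes by at most $g$, since $e^{-1/g}\le g$, and $\hat c_i$ depends only on those of station $i$. In both cases the law of the outcomes that determine $\hat c_i$ changes by at most $Ng/\eta^2$ in total variation. As $0\le C\le T/2$, the total increase is at most $8Ng+TNg/(2\eta^2)$, which is at most $\epsilon$ by (1). ∎

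## IV. Computing Near-Optimal Policies: Algorithm and Complexity Analysis

### A. Optimizing a Weighted Sum over Plans

The *skeleton* of a rounded plan consists of the end points and budgets of its legs and, for a feedback plan, the durations of its stops at slow stations. The number of skeletons is bounded in terms of $\epsilon$.

Once the skeleton is fixed, each station has a bounded number of *options*. In an open-loop plan, an option is a permitted duration for each leg. In a feedback plan, an option for a fast station is the set of legs that stop there, and a slow station has only one option.

The skeleton determines both the nominal intervals and the branching probabilities. Consequently, $\hat c_i$ *depends only on the skeleton and the option of station $i$*, and it can be evaluated in constant time. The stations interact only through the loads, which leaves a deterministic routing problem. We count real arithmetic operations, including roots, exponentials, logarithms, and rounding, at unit cost.

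**Lemma 6.** *Fix constants $K,Q,B\ge1$ and $g\in(0,1)$. Suppose that $K$ legs are given by end points in the unit square and budgets at most $B$. Each station has at most $Q$ options. An option names a set of legs, a nonnegative service time on each of them, and a cost. A solution picks one option per station and, for each leg, a path between its end points through the stations whose options name it. The load of a leg is its length plus its service times.*

*A randomized algorithm with running time $n(\log n)^{O(1)}$ returns either nothing or a solution whose loads are within the budgets. If a solution $\Sigma$ has every load at least $g$ below its budget, then with probability at least $1/2$ the algorithm returns a solution of total cost at most that of $\Sigma$. The algorithm can be derandomized at the expense of a factor $O(n^2)$.*

*Proof.* See Appendix A. ∎

### B. Balancing the Stations

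Algorithm 1 repeatedly shifts weight toward the stations that have been served worst. It also accepts target ages $a_i\ge0$, which are all zero for Problems 1 and 2.

> **Algorithm 1.**
>
> *Input:* stations, rates, a class, an accuracy $\epsilon$, and targets $a_i$.
>
> 1. Rescale so that $L_{\rm mst}+H=1$. Set $\bar a_i=\min(a_i,T/2)$, $\rho=4\epsilon/T^2$, and $m=\lceil T^2\ln n/(2\epsilon^2)\rceil$.
> 2. For $k=1,\dots,m$:
>    - Let $y^k$ be the probability vector with $y^k_i\propto\exp\big(\rho\sum_{j<k}(\hat c_i(P_j)-\bar a_i)\big)$.
>    - For each skeleton, run the algorithm of Lemma 6 independently $\lceil\log_2(4m)\rceil$ times, with option costs $y^k_i\hat c_i$.
>    - Let $P_k$ be the cheapest plan found, or an idle plan if none is found.
> 3. Return the policy of Lemma 2(b) built from $P_1,\dots,P_m$.

**Theorem 7 (Approximation Schemes for Periodic and Feedback Policies).** *Fix $\epsilon_0>0$ and either class, and let $J^*$ be the optimum of that class. Run Algorithm 1 with a fixed accuracy $\epsilon\le\epsilon_0/281$. For arbitrary stations in the plane and arbitrary positive rates, it takes $n(\log n)^{O_\epsilon(1)}$ operations. With probability at least $3/4$, its output $\hat\pi$ has the following properties.*

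*(i) If the targets are zero, then $J(\hat\pi)\le(1+\epsilon_0)J^*$.*

*(ii) If some policy of the class has $\Delta_i\le a_i$ for all $i$, then $\Delta_i(\hat\pi)\le(1+\epsilon_0)a_i+\epsilon_0J^*$ for all $i$.*

*For the open-loop class, $\hat\pi$ is periodic and stops $O_\epsilon(\log n)$ times at each station per period. The same guarantees can be achieved deterministically with $n^3(\log n)^{O_\epsilon(1)}$ operations.*

*Proof.* There are $m=O_\epsilon(\log n)$ rounds and boundedly many skeletons. The running times and the number of stops follow from Lemma 6 and the definition of a plan.

By Lemma 6 and a union bound, the following holds with probability at least $3/4$. In every round, $P_k$ costs no more than the cheapest rounded plan whose loads are at least $g$ below their budgets. Assume that this is the case.

Suppose that $z\ge0$ and that some policy of the class has $\Delta_i\le a_i+z$ for all $i$. Since $c_i\le T/2$ always, Lemma 2(a) gives a policy with $c_i\le\bar a_i+z+\epsilon$. Put $\ell_i^k=\hat c_i(P_k)-\bar a_i$, which lies in $[-T/2,T/2]$. By Theorem 3(b),

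$$
\sum_iy_i^k\ell_i^k\le z+12\epsilon\qquad\text{for every }k.
$$

Let $\Phi_k=\sum_i\exp(\rho\sum_{j\le k}\ell_i^j)$, so that $\Phi_0=n$. Hoeffding's lemma gives

$$
\ln\frac{\Phi_k}{\Phi_{k-1}}=\ln\sum_iy_i^ke^{\rho\ell_i^k}\le\rho(z+12\epsilon)+\frac{\rho^2T^2}{8}.
$$

Summing over $k$, we obtain for every station

$$
\frac1m\sum_k\ell_i^k\le\frac{\ln\Phi_m}{\rho m}\le z+12\epsilon+\frac{\ln n}{\rho m}+\frac{\rho T^2}{8}\le z+13\epsilon.
$$

Theorem 3(a) and Lemma 2(b) now yield

$$
\Delta_i(\hat\pi)\le(1+\epsilon)\Big(\frac1m\sum_k\hat c_i(P_k)+4\epsilon\Big)+\epsilon\le(1+\epsilon)(a_i+z)+35\epsilon.\tag{3}
$$

By Lemma 1, $35\epsilon\le280\epsilon J^*$. Letting $z\downarrow J^*$ with zero targets proves (i). Taking $z=0$ proves (ii). ∎

**Remark.** Theorem 7 implies that the infimum of $J$ over periodic policies equals $J^*_{\rm ol}$. The middle expression of (3) is computable, so the algorithm also approximates the optimal value. The exponent of $\log n$ is polynomial in $1/\epsilon$ for Problem 1 and exponential in a polynomial of $1/\epsilon$ for Problem 2. We therefore do not claim that the algorithm is practical. Some superpolynomial dependence on $1/\epsilon$ is unavoidable unless P = NP.

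**Theorem 8 (Hardness of High Accuracy).** *It is NP-hard to approximate either $J^*_{\rm ol}$ or $J^*_{\rm fb}$ within a factor $1+1/(3n^3)$, even when the stations have integer coordinates and all rates equal $n^5$.*

*Proof.* See Appendix B. ∎

## V. The Value of Feedback

Let $\kappa=(e+1)/(e-1)\approx2.164$ and $\gamma=\max_ih_i/H$. For equal rates, $\gamma=1/n$. The next theorem shows in particular that the factor of two known for zero travel times [7] does not survive travel.

**Theorem 9 (Value of Feedback).** *Every instance satisfies*

$$
J^*_{\rm ol}\le(\kappa+20\sqrt\gamma)\,J^*_{\rm fb}.
$$

*There are instances with $n$ stations of equal rates for which $J^*_{\rm ol}/J^*_{\rm fb}\to\kappa$ as $n\to\infty$.*

*Proof.* Let $h=\max_ih_i$. Simulate a feedback policy $\pi$ privately on $[0,T]$. Let $\pi'$ follow the simulated trajectory with the time at stations deleted, but pause for $h_j$ at station $j$ whenever the simulation observes an event there. This policy is open-loop. Simulated time $t$ corresponds to real time $t+M(t)$, in which $M=\sum_j(h_j\nu_j-w_j)$ is a martingale with $\mathbb EM(T)^2\le hT$.

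Fix a station $i$. Its simulated observations cut $[0,T]$ into gaps $G_k$ with $\mathbb E\sum_kG_k^2=2Tc_i(\pi)$. The corresponding real gap $G_k'$ is $G_k$ plus the increment of $M$ over that gap. Extend the last real gap by at most $|M(T)|$ so that the real gaps cover $[0,T]$. Increments of $M$ between successive stopping times are orthogonal, so Minkowski's inequality gives

$$
\Big(\mathbb E\sum_kG_k'^2\Big)^{1/2}\le\sqrt{2Tc_i(\pi)}+2\sqrt{hT}.
$$

Every real gap except the last ends with a pause at $i$. These pauses fail independently with probability $1/e$. Given the simulation, the expected age at time $u$ into the $k$th gap is thus at most

$$
u+h+\sum_{1\le r<k}e^{-r}G'_{k-r}.
$$

Integrate, and use $\sum_kG_k'G_{k-r}'\le\sum_kG_k'^2$ and $\frac12+\sum_{r\ge1}e^{-r}=\kappa/2$. This gives

$$
c_i(\pi')\le\kappa\big(\sqrt{c_i(\pi)}+\sqrt{2h}\big)^2+h.
$$

Both parts of Lemma 2, with $\epsilon\to0$, transfer this inequality to the two optima. By Lemma 1, $h\le2\gamma J^*_{\rm fb}$. The ratio is therefore at most $\kappa(1+2\sqrt\gamma)^2+2\gamma\le\kappa+20\sqrt\gamma$.

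For the second claim, drop the normalization. Place stations of rate one at the vertices of a regular $n$-gon with side $d=\sinh1-1$. A robot that circles the polygon and waits for one event at each station has independent gaps with mean $n(d+1)$ and variance $n$. Hence

$$
J^*_{\rm fb}\le\frac{n(d+1)}2+\frac1{2(d+1)}.\tag{4}
$$

Now fix any trajectory on $[0,t]$. A *visit* is a maximal time interval that begins and ends at the same station and touches no other. Consider a station $i$ with $q$ visits, of total duration $\tau_i$. Let $x_1,\dots,x_q$ be the times actually spent at the station during these visits. Outside them, $w_i$ takes the values $v_k=x_1+\dots+x_k$, $0\le k\le q$, for durations $\mu_k$ that sum to $t-\tau_i$. Thus

$$
\mathbb E\int_0^tA_i=\frac12\int_0^t\!\!\int_0^te^{-|w_i(s)-w_i(s')|}\,ds\,ds'\ge\frac12\sum_{j,k}\mu_j\mu_ke^{-|v_j-v_k|}.
$$

We use the weights that compute the magnitude of a subset of the line [16]. Put $x_0=x_{q+1}=\infty$ and

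$$
u_k=\tfrac12\tanh(x_k/2)+\tfrac12\tanh(x_{k+1}/2),\qquad 0\le k\le q.
$$

Since $(1+e^{-x})\tanh(x/2)=1-e^{-x}$, the sum $\sum_ku_ke^{-|v_j-v_k|}$ telescopes to $1$ for each $j$. The kernel $e^{-|v-v'|}$ is positive semidefinite, so the Cauchy–Schwarz inequality gives

$$
\mathbb E\int_0^tA_i\ge\frac{(t-\tau_i)^2}{2W_i},\qquad W_i=\sum_{k=0}^qu_k=1+\sum_{k=1}^q\tanh(x_k/2).
$$

The function $\tanh(x/2)$ is concave for $x\ge0$, and its tangent at $x=1$ is $(x+d)/(\kappa(d+1))$. Consecutive visits are at least $d$ apart, so the sum of $x+d$ over all visits to all stations is at most $t+d$. Hence $\sum_iW_i\le n+(t+d)/(\kappa(d+1))$. Also $\sum_i\tau_i\le t$. A second use of the Cauchy–Schwarz inequality gives

$$
\sum_i\mathbb E\int_0^tA_i\ge\frac{(n-1)^2t^2}{2\big(n+(t+d)/(\kappa(d+1))\big)}.
$$

This holds for every trajectory, and hence for randomized open-loop policies. Letting $t\to\infty$ yields $J^*_{\rm ol}\ge\kappa(d+1)(n-1)^2/(2n)$. Together with (4) and the first claim, this shows that the ratio tends to $\kappa$. ∎

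## VI. Conclusion

For one robot monitoring Poisson events in the plane, we showed that the largest mean age can be minimized to any fixed accuracy in near-linear time, with or without feedback. The reason is that the randomness of waiting at fast stations averages out, while the slow stations are too few to create a large decision tree. When no station dominates the waiting time, the worst-case gain from feedback tends to $(e+1)/(e-1)$.

Two questions remain. First, the additive term in Theorem 7(ii) matters when some targets are far below $J^*$. A purely multiplicative guarantee would have to handle many time scales at once. Second, we do not know whether the term $20\sqrt\gamma$ in Theorem 9 can be removed.

## Appendix: Technical Proofs

### A. Proof of Lemma 6

We use Arora's structure theorem [9] in the following form.

> Let $X$ be a set of integer points, at mutual distances at least $8$, in a square of side $L$, and let $q\ge1$. Take the randomly shifted quadtree dissection, which has $O(L^2)$ possible shifts and depth $O(\log L)$. Place $O(q\log L)$ equally spaced *portals* on each side of each cell. Call a path *light* if it crosses cell boundaries only at portals and crosses each side of each cell $O(q)$ times. For every polygonal path with vertices in $X$, the shortest light path with the same ends that visits the same vertices has expected length at most $1+1/q$ times the original length.

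The theorem is stated in [9] for closed tours. Its proof bounds the expected increase in length and reroutes the curve only at dissection lines, so the ends of a path stay in place. The form for paths is also used in [10], [11].

*Making the paths light.* Snap the stations and end points to a grid of spacing $g/(16(n+2))$. The length of a polygonal path through at most $n+2$ of these points changes by at most $g/8$. After rescaling, the structure theorem applies with $L=O(n/g)$. Take $q=8KB/g$.

Replace each snapped path of $\Sigma$ by a shortest path with the same ends through the same points. The increases in length needed to make these paths light are nonnegative, and their sum has expectation at most $KB/q=g/8$. With probability at least $1/2$, the sum is at most $g/4$. Each leg, with budget $b$ say, then has a light path with load at most $b-5g/8$.

*The dynamic program.* Stop subdividing a cell when it contains at most one snapped point. Below each occupied leaf cell, attach a balanced binary tree whose leaves are the stations snapped to that point. The whole tree has $n'=O(n\log n)$ nodes and $D=O(\log n)$ levels.

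A state of a cell records, for each leg:

- the portals at which its path crosses the boundary of the cell;
- how these crossings, and any end points inside the cell, are paired into subpaths;
- a rounded value of its load inside the cell.

A state of a binary-tree node records the set of legs named by the options below it, and a rounded service total for each leg. For each state we store the least total cost of options that realizes it.

At a station, we enumerate its options. At a binary-tree node, we take unions of the sets and add the service totals. At a leaf cell, we join each pair by a segment. If the leg is named at the occupied point, we route one of its segments through that point, and reject the state if it has none. We then add these lengths to the service totals. At any other cell, we enumerate the states of the children whose subpaths fit together without closed loops, and add their loads. Costs add at every node.

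*Rounding the loads.* At each node, round every load up to the next number of the form $\alpha(1+\theta)^j$, $j\ge0$, in which $\alpha=g/(8n')$ and $\theta=g/(8BD)$. Discard states with a load above $B$. There are $O(\log^2n)$ possible values, so each node has $(\log n)^{O(1)}$ states. This gives the running time.

A recorded load is never below the true one. By induction on the tree, a true load $x$ is recorded at the root as at most $(1+\theta)^D(x+n'\alpha)$. For the light version of $\Sigma$, this is at most

$$
\Big(1+\frac g{4B}\Big)\Big(b-\frac g2\Big)\le b-\frac g4.
$$

Return the cheapest root solution, if any, whose recorded loads are all at least $g/4$ below their budgets. For a good shift, it costs no more than $\Sigma$. Shortcut each of its paths to a polygonal path through the required stations and undo the snapping. This adds at most $g/8$ to each load, so all budgets are met. Trying all $O(L^2)=O(n^2)$ shifts removes the randomness. ∎

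### B. Proof of Theorem 8

As in [8], we reduce from a Hamiltonicity problem. Given $n\ge4$ points of $\mathbb Z^2$, it is NP-complete to decide whether the graph joining points at distance one has a Hamiltonian cycle [17]. Put a station of rate $n^5$ at each point.

If there is such a cycle, follow it and wait $n^{-4}$ at each station. The period is $n+n^{-3}$ and each stop fails with probability $e^{-n}$. Hence $J^*_{\rm fb}\le J^*_{\rm ol}\le n/2+O(n^{-3})$.

Suppose that there is no such cycle, and consider any realized trajectory. Each age is at least the time since the robot last touched that station. Start a new *phase* whenever the robot reaches a station other than the last one it touched. A complete phase has length $\ell\ge1$.

Consider a complete phase after the first $n$. Let $\chi=0$ if the last $n$ phases, including this one, are at distinct stations, and let $\chi=1$ otherwise. At time $u$ into the phase, a station last touched $j\ge1$ phases earlier has age at least $u+j$. A station never touched has age at least $u+n$. The ages of the $n-1$ other stations therefore sum to at least $(n-1)u+n(n-1)/2+\chi$. The age of the current station integrates to at least $1/2$ over the last unit of the phase. Thus the *excess* of the phase satisfies

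$$
\int_{\rm phase}\sum_iA_i-\frac{n^2\ell}{2}\ \ge\ \frac{(\ell-1)((n-1)\ell-1)}2+\chi\ell\ \ge\ \ell-1+\chi.
$$

Take a block of $n+1$ consecutive such phases. If all had $\ell<\sqrt2$ and the last two had $\chi=0$, their stations would trace a Hamiltonian cycle. So the block has total excess $E\ge\sqrt2-1$, and its duration is at most $n+1+E\le4nE$. The average of $\sum_iA_i$ over the block is therefore at least $n^2/2+1/(4n)$.

On a horizon $[0,t]$, only $O(n)$ pieces lie outside complete blocks: leftover phases, an incomplete phase, and the time before the first phase. A piece of length $\ell$ contributes at least $(n-1)\ell^2/2\ge n^2\ell-O_n(1)$ to the integral. Hence every trajectory satisfies

$$
\int_0^t\sum_iA_i\ge\Big(\frac{n^2}2+\frac1{4n}\Big)t-O_n(1).
$$

It follows that $J^*_{\rm ol}\ge J^*_{\rm fb}\ge n/2+1/(4n^2)$. For large $n$, the two cases differ by a factor greater than $1+1/(3n^3)$. ∎
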